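\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\Rc}{R_{\rm crit}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sect}[1]{\begin{center}{\large\bf #1}\end{center}}
\newcommand{\done}{\qquad$\blacktriangle$\medskip}

\begin{document}

\begin{center}
{\large\bf SPECTRUM OF RELIABLE CODES:\\
GAUSSIAN CHANNEL ABOVE THE CRITICAL RATE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
We study equal-energy codes for the Gaussian channel whose maximal
error probability tends to zero with exponent at least $\Esp(R,A)$,
where $R$ lies between the critical rate and the capacity. The largest
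possible exponent of their spectrum is found for all nonnegative inner
products. One sequence of codes attains it at all of them at once. If
such codes also have rate $R$, their spectrum exponent equals that of a
random code on an explicit interval $[0,\rho_1]$, and $\rho_1$ cannot be
increased.
\end{quotation}

\sect{\S\;1. Introduction and main results}

A codeword $\x\in\mathbb R^n$ is received as $\y=\x+\bxi$, where $\bxi$
is a standard Gaussian vector. Fix $A>0$. A code is a set
$\{\x_1,\ldots,\x_M\}$ on the sphere $\|\x\|^2=An$, together with
disjoint decoding regions ${\cal D}_1,\ldots,{\cal D}_M$. Its maximal
error probability is
$P_{\max}=\max_i\Pb\{\x_i+\bxi\notin{\cal D}_i\}$. Put
$\rho_{ij}=(\x_i,\x_j)/(An)$, so that
$\|\x_i-\x_j\|^2=2An(1-\rho_{ij})$. The spectrum of a code, and its
exponent for a sequence of codes, are
$$
B(\rho,\varepsilon)=\frac1M\bigl|\{(i,j):\ i\ne j,\
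|\rho_{ij}-\rho|\le\varepsilon\}\bigr|,\qquad
\overline b(\rho)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}
\frac1n\ln B(\rho,\varepsilon).
$$
With $\liminf$ in place of $\limsup$ we get $\underline b(\rho)$. When
the two agree we write $b(\rho)$.

Shannon \cite{Sh} proved that for rates $R$ between
$$
\Rc(A)=\frac12\ln\frac{2+A+\sqrt{A^2+4}}4\qquad\mbox{and}\qquad
C=\frac12\ln(1+A)
$$
the reliability function of the channel equals
\begin{equation}\label{esp}
\Esp(R,A)=\frac A2-\frac{g^2-1}2-\ln g+R,\qquad
g-\frac1g=\sqrt{A(1-e^{-2R})},\quad g>1.
\end{equation}
It is attained by random codes, whose mean spectrum has the exponent
$$
b_R(\rho)=R+\tfrac12\ln(1-\rho^2).
$$

Call a sequence of codes {\it $E$-reliable} if $P_{\max}\to0$ and
$P_{\max}\le e^{-En+o(n)}$. Here $E\ge0$, and nothing is assumed about
$M$. For $\Rc\le R\le C$, call it {\it optimal at rate $R$} if it is
$\Esp(R,A)$-reliable and $n^{-1}\ln M\to R$. We ask two questions. How
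large can the spectrum of an $E$-reliable sequence be? Must an optimal
code have the spectrum of a random code?

The relation between the spectrum and the error probability has been
studied mainly in order to bound the reliability function below $\Rc$
\cite{ABL,Bu00,BM,BHL,Bu07}; see also \cite{CM}. Those papers seek the
additive bound, which in our terms reads
\begin{equation}\label{add}
\overline b(\rho)\le\frac{A(1-\rho)}4-E .
\end{equation}
Our starting point is Burnashev's paper \cite{Bu07}, which counts the
outputs equidistant from two codewords. That count gives (\ref{add})
when only subexponentially many codewords compete for a typical such
output. At high rates there may be exponentially many, and then
(\ref{add}) can fail. An elementary substitute comes from the fact that
the neighbors of one codeword form a code of power $A(1-\rho^2)$. For
$E=0$ it gives
\begin{equation}\label{elem}
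\overline b(\rho)\le\tfrac12\ln\left[1+A(1-\rho^2)\right].
\end{equation}

For capacity-achieving codes, the output distribution \cite{SV,PV} and
the mean-square estimation error \cite{PSS} are known to resemble those
of a random code. The closest result on the spectrum that we know is
binary. Samorodnitsky \cite[Proposition 1.4]{Sa}, sharpening \cite{HSS},
bounds the weight distribution of doubly transitive linear codes, using
the fact that they achieve capacity on the erasure channel. His bound
equals the random one on a central interval of weights. For lattices in
Gaussian noise a nonsharp bound follows from \cite[Lemma 3.4]{CDLP}. We
know of no earlier determination of the extremal spectrum on the
Gaussian channel for any of the exponents considered here.

To state the answer, introduce the function
\begin{equation}\label{rho1}
\rho_1(R,A)=\sqrt{\frac{A(1-e^{-2R})}{A(1-e^{-2R})+4}}\,.
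\end{equation}
Fix $R\in[\Rc(A),C]$ and put $E=\Esp(R,A)$, $\rho_1=\rho_1(R,A)$. Let
$a_*\le A$ be the root of $\Esp(\Rc(a_*),a_*)=E$. For $a_*\le a\le A$
define $\tilde R(a)\le\frac12\ln(1+a)$, $\tilde r(a)$ and
$\tilde\rho(a)$ by
\begin{equation}\label{tilde}
\Esp(\tilde R(a),a)=E,\qquad \tilde r(a)=\rho_1(\tilde R(a),a),\qquad
A(1-\tilde\rho(a))=a(1-\tilde r(a)).
\end{equation}
Put $\rho_2=\tilde\rho(a_*)$ and $\rho_3=1-4E/A$. If $E=0$, we take
$a_*=0$ and $\tilde R(0)=\tilde r(0)=0$, so that $\rho_2=\rho_3=1$. By
lemma 3 below, $\tilde\rho$ maps $[a_*,A]$ one-to-one onto
$[\rho_1,\rho_2]$, and $\rho_2\le\rho_3$. Define
\begin{equation}\label{beta}
\beta(\rho)=\left\{\begin{array}{ll}
R+\frac12\ln(1-\rho^2),& 0\le\rho\le\rho_1,\\[4pt]
\tilde R(a)+\frac12\ln(1-\tilde r(a)^2),\quad&
\rho=\tilde\rho(a)\in[\rho_1,\rho_2],\\[4pt]
A(1-\rho)/4-E,&\rho_2\le\rho\le\rho_3.
\end{array}\right.
\end{equation}
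For example, $A=4$ and $R=0.588$ give $E\approx0.058$,
$\rho_1\approx0.64$, $\rho_2\approx0.88$ and $\rho_3\approx0.94$.

\medskip

{T h e o r e m\; 1}. {\it Let $A>0$, $\Rc(A)\le R\le C$ and
$E=\Esp(R,A)$.

{\rm(a)} Every $E$-reliable sequence of codes satisfies
$$
\overline b(\rho)\le\beta(\rho),\qquad 0\le\rho\le\rho_3,
$$
and $\overline b(\rho)=-\infty$ for $\rho>\rho_3$.

{\rm(b)} There is a sequence, optimal at rate $R$, with
$b(\rho)=\beta(\rho)$ for all $\rho\in[0,\rho_3]$.}

\medskip

{T h e o r e m\; 2}. {\it Let $A>0$ and $\Rc(A)\le R\le C$. Every
sequence of codes that is optimal at rate $R$ satisfies
\begin{equation}\label{forced}
b(\rho)=b_R(\rho),\qquad 0\le\rho\le\rho_1(R,A),
\end{equation}
and
\begin{equation}\label{lower}
\underline b(\rho)\ge b_R(\rho),\qquad 0\le\rho\le1-e^{-2R}.
\end{equation}
For each $\rho\in(\rho_1,\rho_3]$ there are two sequences, both optimal
at rate $R$, with different values of $\overline b(\rho)$.}

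\medskip

{\it Remark} 1. For $R=C$ the hypothesis of theorem 1 is only
$P_{\max}\to0$. Then $\tilde R(a)=\frac12\ln(1+a)$ and
$\tilde r(a)=a/(a+2)$, so that
$$
\beta(\rho)=\left\{\begin{array}{ll}
\frac12\ln\left[(1+A)(1-\rho^2)\right],\quad&0\le\rho\le A/(A+2),\\[4pt]
\ln\left[1+A(1-\rho)/2\right],&A/(A+2)\le\rho\le1.
\end{array}\right.
$$
As $\rho\to1$ this is asymptotically half of the bound (\ref{elem}).

{\it Remark} 2. Read in the other direction, theorem 1 is the best
possible bound on the maximal error exponent in terms of one spectrum
component with $\rho\ge0$, for exponents up to $\Esp(\Rc,A)$. The
additive bound (\ref{add}) is true and sharp on $[\rho_2,\rho_3]$. By
lemma 3 it is false on $[\rho_1,\rho_2)$.

In \cite[Proposition 3]{Bu07} the additive bound is stated for all
codes, and in that generality it cannot hold. Indeed, let $R>\Rc$ and
$\rho=\rho_1(\Rc,A)$. By (\ref{forced}) and (\ref{crit}) below, every
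optimal sequence has
$A(1-\rho)/4-b(\rho)=\Esp(\Rc,A)+\Rc-R<E$. That proposition is applied
in \cite{Bu07} only at rates below $\Rc$. We make no claim about the
reliability function at those rates.

{\it Remark} 3. The maximal error probability cannot be replaced by the
average one. For $R=C$ the latter would allow a fraction $1/n$ of the
codewords to be placed arbitrarily. As usual, the theorems apply to the
better half of a code with small average error probability.

\medskip

The main step of the proof deals with outputs for which $e^{nL}$
codewords compete. Such outputs are errors of any list decoder with a
smaller list. We show that reliable ordinary decoding forces very
reliable list decoding at a suitably smaller noise (propositions 1
and 2). To this end we differentiate a decoding risk along a curve in
the plane of list size and noise level, and bound the derivative by
Stam's inequality \cite{St}. This follows the pattern of Gross's proof
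of hypercontractivity \cite{Gr}.

The list decoding estimate occupies \S\,2, and \S\,3 converts it into a
bound on the spectrum. Theorems 1 and 2 are proved in \S\,4 and \S\,5.
The proofs of lemmas 1 and 3 are deferred to the Appendix.

\sect{\S\;2. Soft decoding and sphere-packing exponent}

We first parametrize (\ref{esp}). For $0<\theta<1$ and $\lambda\ge0$ put
$p=p(\lambda)=1+\theta\lambda$, $q=1+\lambda$,
$r_\theta=(1-\theta)/(1+\theta)$, and
\begin{equation}\label{par}
A_\theta(\lambda)=\frac{(1-\theta)p}\theta,\qquad
R_\theta(\lambda)=\frac12\ln\frac p{\theta q},\qquad
E_\theta(\lambda)=\frac12\Bigl(q-p-\ln\frac qp\Bigr).
\end{equation}
If $A=A_\theta(\lambda)$ and $R=R_\theta(\lambda)$, substitution gives
\begin{equation}\label{par2}
1-e^{-2R}=\frac{1-\theta}p,\qquad g^2=\frac1\theta,\qquad
\Esp(R,A)=E_\theta(\lambda),\qquad\rho_1(R,A)=r_\theta .
\end{equation}
For fixed $A$, the number $\lambda=A/(1-\theta)-1/\theta$ increases with
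$\theta$, while $R$ decreases. The values $\lambda=0$ and $\lambda=1$
correspond to $R=C$ and $R=\Rc$. We shall also use the identities
\begin{equation}\label{crit}
A_\theta(\lambda)(1-r_\theta)=2r_\theta p,\qquad
R_\theta(1)+E_\theta(1)+\frac12\ln(1-r_\theta^2)
=\frac{A_\theta(1)(1-r_\theta)}4=\frac{1-\theta}2 .
\end{equation}
A dot denotes the derivative with respect to $\ln p$ at fixed $\theta$.
Then
\begin{equation}\label{dots}
\dot R_\theta=-\chi(\lambda),\qquad
\dot E_\theta=\lambda\Bigl[\chi(\lambda)+\frac{1-\theta}2\Bigr],\qquad
\mbox{where }\ \chi(\lambda)=\frac{1-\theta}{2\theta(1+\lambda)}\,.
\end{equation}

Let $w_\gamma$ be the density of $\bxi/\sqrt\gamma$, and put
$\nu=n^{-1/2}$. A {\it soft decoder} assigns to each output $\y$ a
probability vector $\psi(\y)=(\psi_1(\y),\ldots,\psi_M(\y))$. If the
transmitted codeword receives the probability $t$, the decoder pays
$$
\ell_u(t)=\exp\bigl\{-e^{\nu u}\,t^{\nu/(1+\nu)}\bigr\}.
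$$
For a prior distribution $\alpha$ on the code define
\begin{equation}\label{risk}
G_\alpha(u,\gamma)=\min_\psi\sum_i\alpha_i\int w_\gamma(\y-\x_i)\,
\ell_u(\psi_i(\y))\,d\y,\qquad G(u,\gamma)=\max_\alpha G_\alpha(u,\gamma).
\end{equation}
The function $G_\alpha(u,\gamma)$ is locally Lipschitz jointly in
$\alpha,u,\gamma$. Hence the maximum is attained and $G$ is continuous.
Also $G\le1$, and $G$ is nonincreasing in $u$. Note that
\begin{equation}\label{list}
\ell_u(t)\ge e^{-1}\qquad\mbox{for }t\le e^{-(1+\nu)u}.
\end{equation}
Thus $G$ is a smoothed error probability for lists of size about $e^u$.

We need the following inequality. It is obtained by applying Stam's
inequality separately to each range of values of $F$ (see Appendix).

\medskip

{L e m m a \,1}. {\it Let $0<\theta<1$, $0<\lambda_0<\Lambda$ and
$\delta>0$. There are $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$ and $\lambda\in[\lambda_0,\Lambda]$. Let
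$F:\mathbb R^n\to(0,1)$ be smooth, with $\ln F$ and $\nabla\ln F$ bounded
and $\Ex F(\bxi)\le e^{-nE_\theta(\lambda)}$. Put $\mu=\nu\ln(1/F)$.
Then, with all functions evaluated at $\bxi$,}
\begin{multline}\label{func}
\Ex\,F\Bigl[n(\chi(\lambda)+\delta)\mu
+\frac{1+\pi^2\nu}{2\theta}\Bigl(1+\frac1\mu\Bigr)\|\nabla\ln F\|^2
-\frac{1-\theta}{2\theta}\bigl(\|\bxi\|^2-n\bigr)\Bigr]\\
\ge n\bigl(\dot E_\theta(\lambda)+c\bigr)\Ex F .
\end{multline}

For given $\theta$ and $\lambda_0$, introduce the curve
\begin{equation}\label{curve}
\gamma(\lambda)=\frac{p(\lambda)}{p(\lambda_0)},\qquad
L(\lambda)=R_\theta(\lambda_0)-R_\theta(\lambda),\qquad
\lambda\ge\lambda_0 .
\end{equation}

{P r o p o s i t i o n \,1}. {\it Let $0<\theta<1$,
$0<\lambda_0<\Lambda$ and $\delta>0$. For all sufficiently large $n$ the
following holds for every code, every $u_0$ and every $\gamma_0>0$. If
$G(u_0,\gamma_0)<e^{-nE_\theta(\lambda_0)}$, then}
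$$
G\bigl(u_0+n(L(\lambda)+\delta),\ \gamma_0\gamma(\lambda)\bigr)
\le e^{-nE_\theta(\lambda)},\qquad\lambda_0\le\lambda\le\Lambda .
$$

{P r o o f}. We begin with the optimal decoder for fixed
$\alpha,u,\gamma$. Only the indices with $\alpha_i>0$ take part in it.
The minimum in (\ref{risk}) can be taken separately for each $\y$. We
have $\ell_u'<0$, $\ell_u''>0$ and $\ell_u'(0+)=-\infty$, so the
minimizer is unique and all its $\psi_i(\y)$ are positive. Put
$f_i=\ell_u(\psi_i)$ and $\mu_i=\nu\ln(1/f_i)$. The Lagrange condition is
\begin{equation}\label{lagr}
\alpha_iw_\gamma(\y-\x_i)\mu_if_i=\zeta(\y)\psi_i,
\end{equation}
where $\zeta>0$ does not depend on $i$. By the implicit function
theorem, $\psi$ and $\zeta$ are smooth in $\y$, $u$, $\gamma$ and the
positive weights $\alpha_i$.

Let $\h_i=(1+\nu)^{-1}\nabla\ln\psi_i$. Then $\nabla\ln\mu_i=\nu\h_i$ and
$\nabla\ln f_i=-\mu_i\h_i$. Differentiating (\ref{lagr}) and
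$\sum\psi_i=1$, we get
\begin{equation}\label{grad}
(1+\mu_i)\h_i=\gamma(\x_i-\y)-\nabla\ln\zeta,\qquad\sum_i\psi_i\h_i=0 .
\end{equation}
It follows that $\y+\gamma^{-1}\nabla\ln\zeta$ is a convex combination of
the codewords. Hence $\h_i$ is bounded in $\y$. So are $\ln f_i$ and
$\nabla\ln f_i$, since $\mu_i\le\nu e^{\nu u}$.

Take the inner product of the first equation in (\ref{grad}) with
$\zeta\psi_i\h_i=-\alpha_iw_\gamma(\y-\x_i)\nabla f_i$, and sum over $i$.
The term with $\nabla\ln\zeta$ vanishes, and we obtain
$$
\sum_i\alpha_iw_\gamma(\y-\x_i)f_i\Bigl(1+\frac1{\mu_i}\Bigr)
\|\nabla\ln f_i\|^2
=\gamma\sum_i\alpha_iw_\gamma(\y-\x_i)\,(\y-\x_i,\nabla f_i).
$$
Substitute $\y=\x_i+\bxi/\sqrt\gamma$ in the $i$th term, write
$F_i(\bxi)=f_i(\y)$, and integrate the right-hand side by parts. This
gives two expressions for one number $K\ge0$:
\begin{equation}\label{K}
K=\sum_i\alpha_i\Ex\,F_i\Bigl(1+\frac1{\mu_i}\Bigr)\|\nabla\ln F_i\|^2
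=\sum_i\alpha_i\Ex\,F_i\bigl(\|\bxi\|^2-n\bigr).
\end{equation}

Since the minimizer is smooth and stationary, it may be held fixed when
we differentiate in $u$ and $\gamma$. We have
$\partial_u\ell_u=-\nu\ell_u\ln(1/\ell_u)$, which is bounded, so we may
differentiate under the integral sign. Therefore
\begin{equation}\label{der}
-\frac{\partial G_\alpha}{\partial u}=U:=\sum_i\alpha_i\Ex\,\mu_iF_i\ge0,
\qquad-\frac{\partial G_\alpha}{\partial\ln\gamma}=\frac K2 .
\end{equation}

Suppose that $\alpha$ attains the maximum in (\ref{risk}). We claim that
\begin{equation}\label{equal}
\Ex F_i\le G(u,\gamma)\qquad\mbox{whenever }\alpha_i>0 .
\end{equation}
Let $\alpha^t$ be the mixture of $\alpha$, with weight $1-t$, and the
point mass at $i$, with weight $t$. Let $F_k^t$ be the losses of the
optimal decoder for $\alpha^t$. Then
$$
G\ge G_{\alpha^t}=(1-t)\sum_k\alpha_k\Ex F_k^t+t\,\Ex F_i^t
\ge(1-t)G+t\,\Ex F_i^t .
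$$
So $\Ex F_i^t\le G$, and (\ref{equal}) follows as $t\to0$.

Now put $\delta_1=\delta/\ln\gamma(\Lambda)$ and move along the path
$$
u=u_0+n\bigl[L(\lambda)+\delta_1\ln\gamma(\lambda)\bigr],\qquad
\gamma=\gamma_0\gamma(\lambda).
$$
It suffices to show that $G<e^{-nE_\theta(\lambda)}$ on this path for all
$\lambda\le\Lambda$. Otherwise let $\lambda>\lambda_0$ be the first point
of equality, and let $\alpha$ be a maximizing prior there. The function
$G_\alpha e^{nE_\theta}$ is less than 1 before $\lambda$ and equals 1 at
$\lambda$. Its derivative at $\lambda$ is therefore nonnegative. By
(\ref{dots}) and (\ref{der}) this means that
\begin{equation}\label{contr}
n(\chi+\delta_1)U+K/2\le n\dot E_\theta\,G .
\end{equation}
By (\ref{equal}), lemma 1 with $\delta_1$ in place of $\delta$ applies to
every $F_i$. Averaging (\ref{func}) with the weights $\alpha_i$ and using
both expressions in (\ref{K}), we get
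$$
n(\chi+\delta_1)U+\Bigl(1+\frac{\pi^2\nu}\theta\Bigr)\frac K2
\ge n(\dot E_\theta+c)\,G .
$$
Since $\nu\to0$ and $\dot E_\theta$ is bounded on $[\lambda_0,\Lambda]$,
this contradicts (\ref{contr}) for large $n$.\done

{P r o p o s i t i o n \,2}. {\it Let a sequence of codes be
$E$-reliable, where $E=E_\theta(\lambda_0)$, $0<\theta<1$ and
$\lambda_0\ge0$. Let $\Lambda>\lambda_0$ and $\delta>0$. Then for all
large $n$}
\begin{equation}\label{listexp}
G\bigl(n(L(\lambda)+\delta),\gamma(\lambda)\bigr)
\le e^{-n(E_\theta(\lambda)-\delta)},\qquad
\lambda_0\le\lambda\le\Lambda .
\end{equation}

{P r o o f}. Take a small $\eta>0$. We first find $\lambda_0'>0$ and
$\gamma_0$ with $|\lambda_0'-\lambda_0|\le\eta$ and
$1\le\gamma_0\le1+\eta$, such that for large $n$
\begin{equation}\label{start}
G(2\eta n,\gamma_0)<e^{-nE_\theta(\lambda_0')} .
\end{equation}
Observe that $\ell_{2\eta n}(t)\le\exp\{-e^{\eta\sqrt n}\}$ for
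$t\ge e^{-\eta n}$. This is smaller than any exponential in $n$.

If $E>0$, we take $\gamma_0=1$ and $\lambda_0'$ slightly less than
$\lambda_0$. The given decoder, regarded as a soft one, proves
(\ref{start}).

If $E=0$, we smooth the decoder, in the spirit of \cite{AD,LHV}. Put
$\gamma_0=1+\eta=\sigma^{-2}$. We may assume that the regions
${\cal D}_i$ cover $\mathbb R^n$. Let
$\psi_i(\y)=\Pb\{\y+\sqrt{1-\sigma^2}\,\bxi'\in{\cal D}_i\}$, where
$\bxi'$ is an independent copy of $\bxi$. Borell's reverse
hypercontractive inequality \cite{Bo} states, for measurable sets
${\cal S},{\cal S}'$, that
$$
\Pb\bigl\{\bxi\in{\cal S},\ \sigma\bxi+\sqrt{1-\sigma^2}\,\bxi'\in
{\cal S}'\bigr\}\ge
\bigl(\Pb\{\bxi\in{\cal S}\}\,\Pb\{\bxi\in{\cal S}'\}\bigr)^{1/(1-\sigma)}.
$$
Take ${\cal S}=\{\z:\psi_i(\x_i+\sigma\z)<e^{-\eta n}\}$ and
${\cal S}'={\cal D}_i-\x_i$. The left-hand side is at most $e^{-\eta n}$,
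and $\Pb\{\bxi\in{\cal S}'\}\ge1/2$. Hence
$\Pb\{\bxi\in{\cal S}\}\le2e^{-(1-\sigma)\eta n}$ for every $i$. So
(\ref{start}) holds for a sufficiently small $\lambda_0'>0$.

Proposition 1, started from (\ref{start}), now gives
\begin{equation}\label{near}
G\bigl(n(L(\lambda)+O(\eta)),\ \kappa\gamma(\lambda)\bigr)
\le e^{-nE_\theta(\lambda)},\qquad
\max\{\lambda_0,\lambda_0'\}\le\lambda\le\Lambda,
\end{equation}
where $\kappa=\gamma_0p(\lambda_0)/p(\lambda_0')=1+O(\eta)$. It remains to
remove $\kappa$. Since $0\le\ell_u\le1$, H\"older's inequality gives, for
$k>1$,
$$
G(u,\gamma)\le G(u,\kappa\gamma)^{1-1/k}
\Bigl(\int w_\gamma^kw_{\kappa\gamma}^{1-k}\Bigr)^{1/k}.
$$
For $\kappa$ near 1 the integral equals
$[\kappa^{k-1}(k-(k-1)\kappa)]^{-n/2}$. Choose $k$ with
$E_\theta(\Lambda)/k\le\delta/2$, and then choose $\eta$ small. Then
(\ref{near}) implies (\ref{listexp}). For $\lambda<\lambda_0'$, which
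occurs only when $E=0$, the bound (\ref{listexp}) is trivial, because
$E_\theta(\lambda)\le\delta$ there.\done

\sect{\S\;3. Upper bound (\ref{listexp}) and code spectrum}

Fix an $E$-reliable sequence and numbers $\rho\in[0,1]$,
$\varepsilon>0$. Let ${\cal P}$ be the set of ordered pairs counted by
$B=B(\rho,\varepsilon)$, so that $|{\cal P}|=MB$. To bound
$\limsup n^{-1}\ln B$ we pass to a subsequence on which this upper limit
is attained. We may assume that ${\cal P}$ is nonempty on it. Further
subsequences will be taken without comment.

Choose $(i,j)$ uniformly from ${\cal P}$, independently of $\bxi$. By a
{\it test} we mean a random vector $\y=c_1(\x_i+\x_j)+c_2\bxi$ with
constants $c_1\ge0$ and $c_2>0$. Let $k_{ij}=k_{ji}$ be its density given
$(i,j)$. Put
$$
N_{ij}(\y)=\frac1{k_{ij}(\y)}\sum_{l:\,(i,l)\in{\cal P}}k_{il}(\y),
\qquad T=\frac1n\ln\max\{N_{ij}(\y),N_{ji}(\y)\}.
$$
Thus $1/N_{ij}$ is the posterior probability of $j$ given $(i,\y)$, and
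$1/N_{ji}$ is that of $i$ given $(j,\y)$. The variable $T$ measures how
many codewords compete for $\y$. It does not change when the test is
multiplied by a positive constant. The law of $(i,j,\y)$ is symmetric in
$i$ and $j$.

Given probability densities $v_1,\ldots,v_M$, we say that the test has
{\it cost at most $H$} relative to them if
$\Pb\{k_{ij}(\y)>e^{nH}v_i(\y)\}\to0$.

\medskip

{L e m m a \,2}. {\it Let a test have cost at most $H$ relative to
$v_1,\ldots,v_M$. Let $t$, $D$ and $\delta>0$ be constants.

{\rm(i)} If $\Pb\{T\le t\}$ is bounded away from zero, then
$n^{-1}\ln B\le H+t+o(1)$.

{\rm(ii)} If in addition $v_i(\y)=w_1(\y-\x_i)$, then
$n^{-1}\ln B\le H+t-E+o(1)$.

{\rm(iii)} Let $v_i(\y)=w_\gamma(\y-\x_i)$ and
$G(n(t-\delta),\gamma)\le e^{-nD}$. If $\Pb\{t\le T\le t+\delta\}$ is
bounded away from zero, then $n^{-1}\ln B\le H+t+\delta-D+o(1)$.}

\medskip

{P r o o f}. For given $i$ and $\y$, at most $e^{nt}$ indices $j$ satisfy
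$N_{ij}(\y)\le e^{nt}$. Hence for any measurable sets ${\cal A}_i$
\begin{equation}\label{basic}
\Pb\{\y\in{\cal A}_i,\ N_{ij}\le e^{nt}\}\le
\frac{e^{n(H+t)}}B\cdot\frac1M\sum_{l=1}^M\int_{{\cal A}_l}v_l+o(1).
\end{equation}
Taking ${\cal A}_i=\mathbb R^n$ proves (i).

For (ii), let ${\cal A}_i$ be the complement of ${\cal D}_i$. Every $\y$
lies in ${\cal A}_i$ or in ${\cal A}_j$. By symmetry, the left-hand side
of (\ref{basic}) is at least $\frac12\Pb\{T\le t\}$. Each integral is at
most $P_{\max}$.

For (iii), put $u=n(t-\delta)$. Let $\psi$ be the optimal soft decoder
for the uniform prior, and let
${\cal A}_i=\{\psi_i\le e^{-(1+\nu)u}\}$. By (\ref{list}), the average of
the integrals in (\ref{basic}) is at most $e^{1-nD}$. Conditioning on
$(j,\y)$ shows that $\Ex\,\psi_i(\y)N_{ji}(\y)\le1$. Therefore
$$
\Pb\{\y\notin{\cal A}_i,\ N_{ji}\ge e^{nt}\}\le e^{(1+\nu)u-nt}\to0 .
$$
By symmetry, the event
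$\{N_{ji}\ge e^{nt},\ N_{ij}\le e^{n(t+\delta)}\}$ has probability at
least $\frac12\Pb\{t\le T\le t+\delta\}$. Now apply (\ref{basic}) with
$t+\delta$ in place of $t$.\done

The outputs counted in \cite{Bu07} are the typical values of the test
$(\x_i+\x_j)/2+\bxi$. We reduce the noise in this test until $T$ meets
the curve (\ref{curve}).

\medskip

{P r o p o s i t i o n \,3}. {\it Let a sequence of codes be
$E$-reliable, where $E=E_\theta(\lambda_0)$, $0<\theta<1$ and
$\lambda_0\ge0$. Then for $0\le\rho\le1$}
\begin{equation}\label{prop3}
\overline b(\rho)\le\sup_{\lambda\ge\lambda_0}f(\lambda),\qquad
f(\lambda)=\gamma(\lambda)\frac{A(1-\rho)}4+L(\lambda)-E_\theta(\lambda).
\end{equation}

{P r o o f}. Fix $\delta>0$ and take $\varepsilon<\delta/A$. Define
$\Lambda$ by $\gamma(\Lambda)=4$. For $\lambda\in[\lambda_0,\Lambda]$ and
$\gamma=\gamma(\lambda)$ consider the tests
$$
\y_\lambda=\frac{\x_i+\x_j}2+\frac{\bxi}{\sqrt\gamma},
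$$
all built from the same $(i,j,\bxi)$. Let $T_\lambda$ be the
corresponding values of $T$. We have
$$
\ln\frac{k_{ij}(\y_\lambda)}{w_\gamma(\y_\lambda-\x_i)}
=\frac\gamma8\|\x_i-\x_j\|^2+\frac{\sqrt\gamma}2(\x_j-\x_i,\bxi).
$$
So the cost relative to $w_\gamma(\cdot-\x_i)$ is at most
$\gamma A(1-\rho)/4+\delta$. Next,
$$
\frac1n\ln\frac{k_{il}(\y_\lambda)}{k_{ij}(\y_\lambda)}
=\frac{\sqrt\gamma}{2n}(\x_l-\x_j,\bxi)-\frac\gamma{8n}\|\x_l-\x_j\|^2 .
$$
The event $\|\bxi\|\le2\sqrt n$ has probability tending to 1. On it, all
these functions of $\gamma\in[1,4]$ are Lipschitz with constant
$\sqrt A+A/2$. Hence so is $T_\lambda$.

For $\lambda=\Lambda$ we have $2\y_\Lambda-\x_i=\x_j+\bxi$. Thus $j$ can
be recovered from $(i,\y_\Lambda)$ with error probability at most
$P_{\max}$. The probability that it is recovered correctly while its
posterior probability is below $e^{-n\delta}$ is at most $e^{-n\delta}$.
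Therefore $\Pb\{T_\Lambda>\delta\}\le2(P_{\max}+e^{-n\delta})\to0$.

Choose a finite grid in $[\lambda_0,\Lambda]$ that contains the endpoints
and does not depend on $n$. Take it so fine that $T_\lambda-L(\lambda)$
changes by at most $\delta$ between neighboring points when
$\|\bxi\|\le2\sqrt n$. Recall that $L(\lambda_0)=0$ and $L\ge0$. So, with
probability tending to 1, either $T_{\lambda_0}\le3\delta$, or
$$
L(\lambda)+2\delta\le T_\lambda\le L(\lambda)+3\delta
$$
at some grid point. Along a subsequence, one of these finitely many
events has probability bounded away from zero.

In the first case lemma 2(ii) gives
$n^{-1}\ln B\le f(\lambda_0)+4\delta+o(1)$. In the second case lemma
2(iii), with $t=L(\lambda)+2\delta$, and proposition 2 give
$n^{-1}\ln B\le f(\lambda)+5\delta+o(1)$. Since $\delta$ is arbitrary,
(\ref{prop3}) follows.\done

\sect{\S\;4. Proof of theorem 1}

Let $(\theta_1,\lambda_1)$ be the parameters of $(R,A)$ in (\ref{par}),
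so that $0\le\lambda_1\le1$. If $E>0$, let $\theta_2$ be the root of
$E_{\theta_2}(1)=E$. If $E=0$, put $\theta_2=1$ and understand the values
at $\theta_2$ as limits. For $\theta_1\le\theta\le\theta_2$ let
$\lambda(\theta)$ be the root of $E_\theta(\lambda)=E$, and put
$a=A_\theta(\lambda(\theta))$. By (\ref{par2}) and (\ref{crit}), the
quantities (\ref{tilde}) become
\begin{equation}\label{mid}
\tilde R(a)=R_\theta(\lambda(\theta)),\qquad\tilde r(a)=r_\theta,\qquad
A(1-\tilde\rho(a))=2r_\theta\,p(\lambda(\theta)).
\end{equation}

{L e m m a \,3}. {\it As $\theta$ goes from $\theta_1$ to $\theta_2$, we
have $0\le\lambda(\theta)\le1$, the number $a$ strictly decreases from
$A$ to $a_*$, and $\tilde\rho(a)$ strictly increases from $\rho_1$ to
$\rho_2\le\rho_3$. The function $\beta$ is continuous and strictly
decreasing, and $\beta(\rho_3)=0$. Moreover,}
$$
\beta(\rho)>b_R(\rho)\ \mbox{ for }\rho_1<\rho\le\rho_3,\qquad
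\beta(\rho)>\frac{A(1-\rho)}4-E\ \mbox{ for }\rho_1\le\rho<\rho_2 .
$$

{\bf Upper bound.} A pair of codewords with $\rho_{ij}\ge\rho$ forces
$P_{\max}\ge e^{-nA(1-\rho)/4+o(n)}$. This proves the assertion for
$\rho>\rho_3$. For the function $f$ in (\ref{prop3}) we have
\begin{equation}\label{fprime}
f'(\lambda)=\frac{\theta A(1-\rho)}{4p(\lambda_0)}
+(1-\theta)\Bigl(\frac1{pq}-\frac12\Bigr),\qquad
f'(1)=\frac\theta4\Bigl[\frac{A(1-\rho)}{p(\lambda_0)}-2r_\theta\Bigr].
\end{equation}
In particular, $f$ is concave.

\medskip

{C a s e } $\rho_1\le\rho\le\rho_2$, $\rho<1$. Choose $\theta$ so that
$\tilde\rho(a)=\rho$, and take $\lambda_0=\lambda(\theta)\le1$. By
(\ref{mid}) and (\ref{fprime}) we have $f'(1)=0$. Proposition 3 and
(\ref{crit}) give
$$
\overline b(\rho)\le f(1)=\frac{1-\theta}2+R_\theta(\lambda_0)
-R_\theta(1)-E_\theta(1)=R_\theta(\lambda_0)+\frac12\ln(1-r_\theta^2)
=\beta(\rho).
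$$
If $E=0$, the point $\rho=1$ remains. Since $f$ decreases with $\rho$,
each of the bounds just obtained is also a bound for $\overline b(1)$.
Hence $\overline b(1)\le0=\beta(1)$.

\medskip

{C a s e } $\rho_2\le\rho\le\rho_3$, $E>0$. Take $\theta=\theta_2$ and
$\lambda_0=1$. Then $f'(1)\le0$, and so
$\overline b(\rho)\le f(1)=A(1-\rho)/4-E$.

\medskip

{C a s e } $0\le\rho\le\rho_1$. Here the energy constraint matters, and
we use another test. Take $\theta=\theta_1$ and $\lambda_0=\lambda_1$ in
(\ref{curve}). Then $A\gamma(\lambda)=A_\theta(\lambda)$, and
$L(\lambda)$ increases from $0$ to $R$ as $\lambda\to\infty$. Put
$$
\z=\sqrt{\frac\rho A}\,\frac{\x_i+\x_j}{1+\rho}
+\sqrt{\frac{1-\rho}{1+\rho}}\;\bxi,\qquad L^*=R+\frac12\ln(1-\rho).
$$
We have $L^*\ge0$, because by (\ref{par2})
\begin{equation}\label{elias}
\rho_1=\frac{1-\theta_1}{1+\theta_1}\le
\frac{1-\theta_1}{1+\theta_1\lambda_1}=1-e^{-2R}.
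\end{equation}
With probability tending to 1,
\begin{equation}\label{typ}
\|\z\|^2/n=1+O(\varepsilon),\qquad
(\z,\x_i)/n=\sqrt{A\rho}+O(\varepsilon).
\end{equation}

Fix $\delta>0$, and let $T$ refer to the test $\z$. The sphere-packing
bound \cite{Sh}, or the converse coding theorem if $R=C$, gives
$\ln M\le nR+o(n)$. Since $\Ex N_{ij}\le M$, it follows that
$\Pb\{T>R+\delta\}\to0$. Choose finitely many $\lambda$ with
$L(\lambda)\ge L^*$ so that the intervals
$[L(\lambda)+2\delta,L(\lambda)+3\delta]$ cover $(L^*+2\delta,R+\delta]$.
Then take $\varepsilon$ small in terms of $\delta$ and these $\lambda$.
Along a subsequence, one of the following two possibilities occurs.

1) $\Pb\{T\le L^*+2\delta\}$ is bounded away from zero. Let $v_i$ be the
Gaussian density with mean $\sqrt{\rho/A}\,\x_i$ and covariance
$(1-\rho)I$. By (\ref{typ}), the cost of $\z$ is at most
$\frac12\ln(1+\rho)+\delta$. Lemma 2(i) gives
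$n^{-1}\ln B\le b_R(\rho)+3\delta+o(1)$.

2) $\Pb\{L(\lambda)+2\delta\le T\le L(\lambda)+3\delta\}$ is bounded away
from zero for one of the chosen $\lambda$. Put $\gamma=\gamma(\lambda)$
and $\sigma=(1-\theta)/p(\lambda)$. Then
$$
L(\lambda)=R+\frac12\ln(1-\sigma),\qquad
A\gamma=\frac{(1-\theta)^2}{\theta\sigma},\qquad
E_\theta(\lambda)=\frac{A\gamma}2-\frac{1-\theta}{2\theta}
+\frac12\ln\frac\theta{1-\sigma}.
$$
In particular $\sigma\le\rho$. The test $\z/\sqrt{\theta\gamma}$ has the
same $T$. By (\ref{typ}), its cost relative to $w_\gamma(\cdot-\x_i)$ is
at most $H+\delta$, where
$$
H=\frac{1-\theta}{2\theta}+\frac{A\gamma}2
-\sqrt{\frac{A\gamma\rho}\theta}
+\frac12\ln\frac{\theta(1+\rho)}{1-\rho}.
$$
Lemma 2(iii) and proposition 2 give
$n^{-1}\ln B\le H+L(\lambda)-E_\theta(\lambda)+5\delta+o(1)$. Finally,
\begin{align*}
H+L(\lambda)-E_\theta(\lambda)-b_R(\rho)
&=\ln\frac{1-\sigma}{1-\rho}
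-\frac{1-\theta}\theta\Bigl(\sqrt{\frac\rho\sigma}-1\Bigr)\\
&=\int_\sigma^\rho\Bigl[\frac1{1-t}
-\frac{\rho_1}{(1-\rho_1)\sqrt{t\sigma}}\Bigr]dt\le0,
\end{align*}
since $\sqrt{t\sigma}\le t\le\rho_1$.

As $\delta$ is arbitrary, $\overline b(\rho)\le b_R(\rho)$. Part (a) is
proved.

\medskip

{\bf Construction.} The extremal code is a union of randomly rotated
clusters. Each cluster is a random code on a smaller sphere, as in
superposition coding \cite{Co}.

Let $E_{\rm r}(R',a)$ be the random coding exponent at power $a$. It
equals $\Esp(R',a)$ for $\Rc(a)\le R'\le\frac12\ln(1+a)$, and it is
continued linearly with slope $-1$ to smaller rates. We use Shannon's
bound \cite{Sh} in the following form. Let a point of the sphere of power
$a$ be transmitted. Let there be at most $e^{nR'}$ other points, each
uniform on this sphere and independent of the transmitted point and the
noise. Then the probability that one of them is at least as close to the
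output as the transmitted point is at most
$e^{-nE_{\rm r}(R',a)+o(n)}$. The proof applies the union bound given the
output, so the other points need not be mutually independent.

For each $\rho\in[0,\rho_3)$ there are $a\in(0,A]$, $r\in[0,1)$ and $R'$
such that
\begin{equation}\label{triple}
a(1-r)=A(1-\rho),\qquad E_{\rm r}(R',a)=E,\qquad
R'+\tfrac12\ln(1-r^2)=\beta(\rho)>0 .
\end{equation}
On the first branch of (\ref{beta}) take $(a,r,R')=(A,\rho,R)$. On the
second take $(a,\tilde r(a),\tilde R(a))$. On the third define
$\theta\ge\theta_2$ by $A(1-\rho)=2(1-\theta)$, and take $a=A_\theta(1)$,
$r=r_\theta$ and $R'=R_\theta(1)+E_\theta(1)-E\le\Rc(a)$. Then
(\ref{triple}) follows from (\ref{crit}). In all cases $R'\le R$, since
$a\le A$.

Fix $m$ values of $\rho$ in $[0,\rho_3)$, one of them equal to 0. Fix
$\delta>0$ such that $\delta<\beta(\rho)$ and $\rho+\delta<\rho_3$ for
each of them. Choose $E'>E$ smaller than all the corresponding numbers
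$E_{\rm r}(R'-\delta,a)$ and $A(1-\rho-\delta)/4$. Because $\rho=0$ is
included, also $E'<E_{\rm r}(R-\delta,A)$. We decode to the nearest
codeword and count ties as errors.

For each chosen $\rho$, consider the section of the sphere $\|\x\|^2=An$
by the hyperplane on which the last coordinate equals $\sqrt{(A-a)n}$.
It is a sphere of radius $\sqrt{an}$, and the loss of one dimension does
not affect exponents. Place $M'=\lfloor e^{n(R'-\delta)}\rfloor$
independent uniform points on it. Call $(i,j)$ a $\rho$-pair if
$|\rho_{ij}-\rho|\le\delta$. Two given points form a $\rho$-pair with
probability at least $(1-r^2)^{n/2}e^{-o(n)}$.

Condition on two points that form a $\rho$-pair. By Shannon's bound and
the bound for two codewords, the mean error probability of each of them
is at most $e^{-nE'}$ for large $n$. Delete all points whose error
probability exceeds $4e^{-nE'}$. Each $\rho$-pair survives with
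conditional probability at least $1/2$. Hence there is a cluster with at
most $M'$ points, with maximal error probability at most $4e^{-nE'}$, and
with at least $M'e^{n(\beta(\rho)-\delta)-o(n)}$ $\rho$-pairs.

Take $\lfloor e^{n(R-\delta)}/M'\rfloor$ copies of each of the $m$
clusters, and rotate all copies independently and uniformly. Their union
has at most $me^{n(R-\delta)}$ points. For each point, the mean
probability of an error caused by the other copies is at most $e^{-nE'}$.
Delete the points for which this probability exceeds $8me^{-nE'}$. Each
pair is lost with probability at most $1/(4m)$. By Markov's inequality,
with probability at least $1/2$ at least half of the $\rho$-pairs counted
above survive for each of the $m$ values of $\rho$. We obtain codes with
$$
P_{\max}\le(4+8m)e^{-nE'},\qquad M\le me^{n(R-\delta)},\qquad
MB(\rho,\delta)\ge e^{n(R+\beta(\rho)-2\delta)-o(n)} .
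$$
Since $MB\le M^2$, the case $\rho=0$ shows that
$M\ge e^{n(R-\delta)-o(n)}$.

Now let $m\to\infty$ and $\delta\to0$ sufficiently slowly with $n$, the
chosen values of $\rho$ becoming dense in $[0,\rho_3]$. The resulting
sequence is optimal at rate $R$. By continuity of $\beta$ it satisfies
$\underline b\ge\beta$ on $[0,\rho_3]$. Together with (a), this proves
(b).\done

\sect{\S\;5. Proof of theorem 2}

We first prove (\ref{lower}). Let $X$ be uniform on the code, and put
$Y_s=\sqrt s\,X+\bxi$ and $s_0=(e^{2R}-1)/A$. We claim that there are
$s\ge s_0$, arbitrarily close to $s_0$, for which $X$ can be recovered
from $Y_s$ with vanishing error probability. For $R=C$ take $s=s_0=1$.

For $R<C$ take $R'\in(R,C)$, and let $(\theta,\lambda)$ be the parameters
of $(R',A)$ in (\ref{par}). Consider the channel
$\y=\x/p+\sqrt{q/p}\,\bxi$. Up to scaling it is $Y_s$ with
$sA=A/(pq)=e^{2R'}-1$. Under this channel, its normalized log-likelihood
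ratio to the original channel converges in probability to
$$
\frac12\Bigl[A\Bigl(1-\frac1p\Bigr)^2+\frac qp-1-\ln\frac qp\Bigr]
=\Esp(R',A)<E .
$$
So the error probability of the given decoder on this channel is at most
$e^{n\Esp(R',A)+o(n)}P_{\max}+o(1)\to0$. This proves the claim. By Fano's
inequality, $n^{-1}I(X;Y_s)\to R$ for these $s$.

Let $\hat X_s$ and $\Phi_s$ be the conditional mean and covariance matrix
of $X$ given $Y_s$. We use the identities \cite{GSV},
\cite[Lemma 3]{BPPS}
$$
\frac d{ds}I(X;Y_s)=\frac12\Ex\tr\Phi_s,\qquad
\frac d{ds}\Ex\tr\Phi_s=-\Ex\tr\Phi_s^2 .
$$
As in \cite{PSS}, they show that below $s_0$ the best estimate of $X$ is
almost linear. Indeed, by orthogonality,
$$
\Delta(s):=\frac1n\Ex\Bigl\|\hat X_s-\frac{\sqrt s\,A}{1+sA}\,Y_s\Bigr\|^2
=\frac A{1+sA}-\frac1n\Ex\tr\Phi_s .
$$
Hence $\int_0^s\Delta=\ln(1+sA)-2n^{-1}I(X;Y_s)$, and so
$\int_0^{s_0}\Delta\to0$. Also $\int_0^{s_0}\Ex\tr\Phi_s^2\,ds\le An$.

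Let $0\le\rho\le1-e^{-2R}$, so that $\rho/(1-\rho)\le s_0A$. By the last
two estimates we can choose $s=s_n\in[0,s_0]$ with
$$
sA\to\frac\rho{1-\rho},\qquad\Delta(s)\to0,\qquad
\Ex\tr\Phi_s^2=o(n^2).
$$
We omit the index $s$. Let $X'$ be a conditionally independent copy of
$X$ given $Y$. Then
$$
\Ex\bigl[(X,X')-\|\hat X\|^2\bigr]^2
=\Ex\tr\Phi^2+2\,\Ex(\hat X,\Phi\hat X)
\le\Ex\tr\Phi^2+2An\sqrt{\Ex\tr\Phi^2}=o(n^2).
$$
Since $\Delta(s)\to0$, we have $\|\hat X\|^2/(An)\to\rho$ in probability.
Therefore $(X,X')/(An)\to\rho$ in probability. So for every
$\varepsilon>0$ the pair $X,X'$ is counted by $B(\rho,\varepsilon)$ with
probability tending to 1. Its entropy thus satisfies
\begin{equation}\label{ent1}
\mathsf H(X,X')\le\ln\bigl(MB(\rho,\varepsilon)\bigr)+o(n).
\end{equation}

On the other hand, let $\mathsf h$ denote differential entropy.
Conditional independence gives
\begin{equation}\label{ent2}
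\mathsf H(X,X')=2\ln M-I(X;Y)+\mathsf h(Y|X)-\mathsf h(Y|X,X').
\end{equation}
Here $I(X;Y)\le\frac n2\ln(1+sA)=-\frac n2\ln(1-\rho)+o(n)$ and
$\mathsf h(Y|X)=\frac n2\ln(2\pi e)$. Moreover,
$$
\frac1n\Ex\Bigl\|Y-\frac{\sqrt s\,(X+X')}{1+\rho}\Bigr\|^2
=1+sA-\frac{2sA}{1+\rho}+o(1)=\frac1{1+\rho}+o(1).
$$
Hence $\mathsf h(Y|X,X')\le\frac n2\ln\frac{2\pi e}{1+\rho}+o(n)$, and
(\ref{ent2}) gives $\mathsf H(X,X')\ge n(R+b_R(\rho))-o(n)$. Comparing
with (\ref{ent1}), we get (\ref{lower}).

The equality (\ref{forced}) follows from (\ref{lower}), (\ref{elias}) and
theorem 1(a).

Finally, let $\rho_1<\rho\le\rho_3$. By lemma 3 we can fix
$\rho'\in(0,\rho)$ with $b_R(\rho')<\beta(\rho)$. Take Shannon's random
codes, with rates tending slowly to $R$ from below. The mean number of
pairs with $\rho_{ij}\ge\rho'$ is at most $Me^{nb_R(\rho')+o(n)}$. By
Markov's inequality, and after deleting the worse half of the codewords,
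we obtain an optimal sequence with $\overline b(\rho)\le b_R(\rho')$. The
sequence of theorem 1(b) has $b(\rho)=\beta(\rho)$, which is larger.\done

\hfill{\large\sl APPENDIX}

\medskip

{P r o o f \, o f \, l e m m a \, 1.} We start with a scalar inequality.
For $t>0$ put
$$
\Psi(t)=t\Bigl[\chi(\lambda)+\frac{1-\theta}2\Bigr]
+\Bigl(1+\frac1{\theta t}\Bigr)\bigl[E_\theta(\lambda)-E_\theta(t)\bigr].
$$
By (\ref{dots}),
$E_\theta'(s)=\frac{\theta s}{1+\theta s}\bigl[\chi(s)+\frac{1-\theta}2\bigr]$.
The first factor increases with $s$ and the second decreases. Therefore,
both for $t\le\lambda$ and for $t\ge\lambda$,
$$
E_\theta(\lambda)-E_\theta(t)\ge(\lambda-t)\,\frac{\theta t}{1+\theta t}
\Bigl[\chi(\lambda)+\frac{1-\theta}2\Bigr].
$$
This says that $\Psi(t)\ge\dot E_\theta(\lambda)$. Also $\Psi(t)\to\infty$
as $t\to0$, uniformly in $\lambda\in[\lambda_0,\Lambda]$. Hence there is
$c>0$ such that
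\begin{equation}\label{scalar}
\Psi(t)+\delta t/2\ge\dot E_\theta(\lambda)+2c,\qquad
t>0,\quad\lambda_0\le\lambda\le\Lambda .
\end{equation}

Next, let $\varphi$ be a bounded Lipschitz function with
$m=\Ex\varphi^2>0$. Let $nS$ be the second moment of the density
$Q=\varphi^2w_1/m$, and let $nJ=4\int\|\nabla\sqrt Q\|^2$ be its Fisher
information. Integration by parts gives
$4\Ex\|\nabla\varphi\|^2=mn(J+S-2)$. Stam's inequality \cite{St,We},
valid whenever $\sqrt Q\in H^1(\mathbb R^n)$, states that
$\int Q\ln Q\le\frac n2\ln\frac J{2\pi e}$. It is equivalent to
$$
D(\varphi):=\frac1{nm}\,\Ex\,\varphi^2\ln\frac{\varphi^2}m
\le\frac12(S-1+\ln J).
$$
Fix $t>0$ and write $p=1+\theta t$, $q=1+t$. The minimum of
$q(J-1)-p\ln J$ over $J$ is $p-q+p\ln(q/p)$. Therefore
\begin{align}
\frac1{nm}\,\Ex\Bigl[\frac2\theta\Bigl(1+\frac1t\Bigr)\|\nabla\varphi\|^2
&-\frac{1-\theta}{2\theta}(\|\bxi\|^2-n)\varphi^2\Bigr]
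=\frac{p(S-1)+q(J-1)}{2\theta t}\notag\\
&\ge\frac{2pD(\varphi)+p-q+p\ln(q/p)}{2\theta t}\notag\\
&=\frac{(1-\theta)t}2+\Bigl(1+\frac1{\theta t}\Bigr)
\bigl[D(\varphi)-E_\theta(t)\bigr].\label{stam}
\end{align}

We now cut $F$ into pieces on which $\mu$ is almost constant, using the
IMS localization formula \cite[Section 3.1]{CFKS}. Let $\eta=\sqrt\nu$.
Let $\omega(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\omega(s)=0$ otherwise.
For $k=0,1,\ldots$ put
$$
\omega_k=\omega(\mu/\eta-k),\qquad\varphi_k=\omega_k\sqrt F,\qquad
m_k=\Ex\varphi_k^2,\qquad t_k=(k+1)\eta .
$$
Only finitely many $m_k$ are nonzero, and we keep only these. We have
$\sum\omega_k^2=1$, and $t_k-2\eta\le\mu\le t_k$ on the support of
$\omega_k$. Since $\mu/\eta=\eta\ln(1/F)$, direct differentiation gives,
almost everywhere,
$$
4\sum_k\|\nabla\varphi_k\|^2=(1+\pi^2\nu)F\|\nabla\ln F\|^2 .
$$
Hence the left-hand side of (\ref{func}) is at least
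\begin{equation}\label{pieces}
\sum_k\Ex\Bigl[n(\chi+\delta)(t_k-2\eta)\varphi_k^2
+\frac2\theta\Bigl(1+\frac1{t_k}\Bigr)\|\nabla\varphi_k\|^2
-\frac{1-\theta}{2\theta}(\|\bxi\|^2-n)\varphi_k^2\Bigr].
\end{equation}

Put $e_k=\Ex\,\varphi_k^2\ln(1/\omega_k^2)\ge0$. At most two of the
$\omega_k$ are nonzero at any point, so $\sum e_k\le(\ln2)\,\Ex F$. On
the support of $\omega_k$ we have $\ln F\ge-t_k/\nu=-n\nu t_k$. Also
$m_k\le\Ex F\le e^{-nE_\theta(\lambda)}$. Thus
$$
D(\varphi_k)\ge E_\theta(\lambda)-\nu t_k-\frac{e_k}{nm_k}.
$$
Apply (\ref{stam}) to $\varphi_k$ with $t=t_k$. We find that
(\ref{pieces}) is at least
$$
n\sum_km_k\Bigl[\Psi(t_k)+(\delta-\nu)t_k-2\eta(\chi+\delta)
-\frac\nu\theta\Bigr]-\Bigl(1+\frac1{\theta\eta}\Bigr)(\ln2)\,\Ex F .
$$
Here $\eta=n^{-1/4}$ and $\sum m_k=\Ex F$. So (\ref{scalar}) implies
(\ref{func}) for all large $n$.\done

{P r o o f \, o f \, l e m m a \, 3.} Write $r=r_\theta$, and let $p,q$
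be taken at $\lambda=\lambda(\theta)$. Put $x=A(1-\rho)$, so that $x=2rp$
on the second branch. If $E=0$, then $p=q=1$, and both
$a=(1-\theta)/\theta$ and $x=2r$ decrease to 0.

Let $E>0$. The function $E_\theta(\lambda)$ increases with $\lambda$, and
$\partial_\theta E_\theta=-\theta\lambda^2/(2p)<0$. Hence
$\lambda(\theta)$ increases from $\lambda_1$ to 1, and $p$ and $q$
increase. Differentiating $E_\theta(\lambda(\theta))=E$ gives
$(q-1)\,d\ln q=(p-1)\,d\ln p$, that is,
\begin{equation}\label{dq}
d\ln q=\theta\,d\ln p .
\end{equation}
So $q/p$ decreases, and so does $v=q-p=2E+\ln(q/p)$. Note that $v\le1$.
We have
$$
a=\frac{vp}{p-1},\qquad\frac2x=\frac1p+\frac2v\Bigl(1-\frac1p\Bigr).
$$
These formulas show that $a$ and $x$ strictly decrease. At
$\theta=\theta_2$ we have $\lambda=1$, so $a=a_*$.

The first two branches of $\beta$ agree at $\rho_1$ by definition. The
last two agree at $\rho_2$ by (\ref{crit}). Their common value there is
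$\frac12\ln(2/(1+\theta_2))\ge0$, so $\rho_2\le\rho_3$. Clearly
$\beta(\rho_3)=0$.

On the second branch $\beta=\ln(1+r)+\frac12\ln(p/q)$. The relation
(\ref{dq}) holds trivially for $E=0$ too, and $(1-\theta)/2=r/(1+r)$.
Hence
$$
d\beta=\frac r{1+r}\,(d\ln r+d\ln p)=\frac r{1+r}\,d\ln x .
$$
On the third branch
$d\beta/d\ln x=x/4\le r_{\theta_2}/(1+r_{\theta_2})$. So $\beta$ strictly
decreases with $\rho$, and for $\rho>\rho_1$
$$
\frac{d\beta}{d\ln x}\le\frac{\rho_1}{1+\rho_1}<\frac\rho{1+\rho}
=\frac{db_R}{d\ln x}.
$$
Integrating from $\rho_1$ gives $\beta>b_R$ on $(\rho_1,\rho_3]$. Finally,
for $\theta<\theta_2$ we have $\lambda(\theta)<1$, and therefore
$d\beta/dx=(1+\theta)/(4p)>1/4$ on the second branch. Integrating from
$\rho_2$ gives $\beta>x/4-E$ on $[\rho_1,\rho_2)$.\done

\end{document}
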